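# Sharp Thresholds for Alliances in Networked Contest Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of Tullock lottery contests, a player can gain by giving part of its budget to another player, even a distant one. We show that the range of such alliances is governed by the largest winning odds $\rho$ in the equilibrium before the transfer. For a single donor, over all networks and all transfer sizes, we determine this range exactly. No donation benefits the donor if $\rho\le(2+\sqrt{13})/3$. For larger $\rho<3$, the greatest possible distance between allies is the largest even $d$ with $(3\rho-1)(\rho-1)^{d-1}>2^d$. For $\rho\ge3$ it is unbounded. We then turn to the design of transfers, with data encoded in binary. For every $\rho>3$, deciding whether two given players have a mutually beneficial transfer is NP-hard. If the odds stay at most $\rho$ under all permitted transfers to a given recipient, and $\mathrm P\ne\mathrm{NP}$, then the donor's optimal payoff has a fully polynomial approximation scheme exactly when $\rho\le3+2\sqrt2$.

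## I. Introduction

Contest games describe agents who divide limited resources among several conflicts. In these games, giving resources away can be profitable, because a stronger ally draws a common enemy away from the donor. Kovenock and Roberson [2] and Rietzke and Roberson [3] established this for two players facing one adversary. Later work on that configuration covers lossy transfers [4], transfers of contests [5] and incomplete information [6].

Díaz-García, Bullo and Marden [1] took the question to networks. They showed that two players joined by a path, other than a direct edge, have a mutually beneficial transfer for some budgets and item values. They also gave a first-order test for such transfers and a gradient method for choosing them. Two problems were left open. Their test can miss large beneficial transfers, so it cannot rule out an alliance. Their method also comes with no guarantee of optimality.

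The literature on conflict networks studies existence, uniqueness and comparative statics of equilibria, including the spread of shocks [7]–[9]. Known hardness results for Tullock contests concern the equilibrium itself, under other returns to effort [10]. We know of no earlier network-independent bound on the range of an alliance, and of no complexity result for transfers in the model of [1].

This work addresses both problems through one parameter, the largest equilibrium odds. First, we bound the donor's gain from a donation of any size, to any set of recipients, on any network with odds at most $3$. The bound yields the exact range of alliances. In particular, alliances at arbitrarily large distances require winning probabilities that approach or exceed $3/4$. Second, we prove that recognizing a mutually beneficial transfer is NP-hard for every bound on the odds above $3$. Finally, we find the exact threshold for a fully polynomial approximation scheme when the odds are bounded throughout the permitted transfers.

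Several ideas come from elsewhere. The cost parametrization and the first-order test are from [1], and monotonicity methods for conflict networks appear in [8]. Our signed sums adapt the standard $\ell^1$ argument for diagonally dominant systems. The pairing of spatial decay with a computational threshold follows Weitz [11] and Sly [12]. The constant $3+2\sqrt2$ is known as Puu's stability threshold for duopoly dynamics [13]. Our reduction encodes many bits in one real variable, as in [14], [15], and performs arithmetic with small perturbations, as in [16].

Section II describes the model. Section III determines the range of alliances, and Section IV treats their design. Section V evaluates the thresholds and Section VI concludes. Proofs are in the Appendix.

## II. Model

### A. Contests on a Network

Let $\mathcal G=(\mathcal P,\mathcal E)$ be a connected graph on $n\ge2$ players, with neighbor sets $\mathcal N_i$ and graph distance $\operatorname{dist}$. Each edge carries an item of value $v_{ij}=v_{ji}>0$. Player $i$ divides a budget $B_i>0$ into amounts $x_{ij}\ge0$ and receives

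$$U_i=\sum_{j\in\mathcal N_i}v_{ij}p_{ij},\qquad p_{ij}=\frac{x_{ij}}{x_{ij}+x_{ji}}.$$

If both amounts are zero, $p_{ij}$ is a fixed number in $(0,1)$. By Lemma 1 below, all Nash equilibria have the same winning probabilities. From now on, payoffs are equilibrium payoffs.

### B. Donations and Balanced Games

In a *donation*, a player $a$ gives up $\tau\in[0,B_a)$ and each $i\ne a$ receives $\tau_i\ge0$, where $\sum_i\tau_i\le\tau$. The game is then played with the new budgets. A *transfer* from $a$ to $b$ is a donation with $\tau_b=\tau$. It is *mutually beneficial* if both $U_a$ and $U_b$ strictly increase.

For $\rho\ge1$, a game is *$\rho$-balanced* if its equilibrium satisfies $p_{ij}\le\rho\,p_{ji}$ for all adjacent $i,j$. Unless stated otherwise, this refers only to the game **before** the donation.

### C. Per-unit Costs

Call $\lambda\in\mathbb R^n_{\ge0}$ *admissible* if $\lambda_i+\lambda_j>0$ on every edge. Following [1], define

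$$x_{ij}(\lambda)=\frac{v_{ij}\lambda_j}{(\lambda_i+\lambda_j)^2},\qquad p_{ij}(\lambda)=\frac{\lambda_j}{\lambda_i+\lambda_j},\qquad X_i(\lambda)=\sum_{j\in\mathcal N_i}x_{ij}(\lambda).\tag{1}$$

We say that $\lambda$ *clears* $B$ if $X_i(\lambda)\le B_i$ for all $i$, with equality whenever $\lambda_i>0$. Zero costs are needed because a large donation can make players abandon items.

When comparing $\lambda$ with $\lambda'$, we write $\Delta x_{ij}=x_{ij}(\lambda')-x_{ij}(\lambda)$, and similarly for other quantities. With $p=p_{ij}$ and $\Sigma=\lambda_i+\lambda_j$, direct expansion gives

$$\begin{aligned}H_{ij}&:=(\lambda_i-\lambda_i')\Delta x_{ij}+(\lambda_j-\lambda_j')\Delta x_{ji}\\&=v_{ij}\Big[2(p-p')^2+(p+p'-2pp')\frac{(\Sigma-\Sigma')^2}{\Sigma\Sigma'}\Big]\ge0.\end{aligned}\tag{2}$$

**Lemma 1.** *Every positive $B$ is cleared by exactly one $\lambda$, which is continuous in $B$. Nash equilibria exist, and all have winning probabilities $p_{ij}(\lambda)$. A clearing vector also exists if one player's cost is fixed at a positive value and its budget condition is dropped.*

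*Moreover, if $\lambda,\lambda'$ clear $B,B'$, then for every $\mathcal S\subseteq\mathcal P$,*

$$\sum_{\text{edges }ij\text{ in }\mathcal S}H_{ij}+\sum_{i\in\mathcal S,\ j\in\mathcal N_i\setminus\mathcal S}(\lambda_i-\lambda_i')\Delta x_{ij}\le\sum_{i\in\mathcal S}(\lambda_i-\lambda_i')(B_i'-B_i).\tag{3}$$

Thus a game is $\rho$-balanced exactly when its costs are positive and adjacent costs differ by a factor of at most $\rho$. With $V_i=\sum_jv_{ij}$, we also have

$$\lambda_iB_i=\sum_{j\in\mathcal N_i}v_{ij}p_{ij}p_{ji}\le V_i/4.\tag{4}$$

## III. Range of Mutually Beneficial Transfers

For integers $d\ge1$, let

$$\Gamma_d(\rho)=\frac{3\rho-1}{2}\Big(\frac{\rho-1}{2}\Big)^{d-1}.$$

For $d\ge2$ this increases from $0$ to $4$ on $[1,3]$. Let $\rho_d$ be the point where it equals $1$. Then $\rho_2=(2+\sqrt{13})/3$, and $\rho_d$ increases to $3$.

**Theorem 1.** *Let $d\ge2$ be even.*

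1. *If $\rho\le\rho_d$, then in a $\rho$-balanced game no donation whose recipients all lie at distance at least $d-1$ from the donor increases the donor's payoff.*
2. *If $\rho>\rho_d$, then some $\rho$-balanced game on a line of $d+3$ players has a mutually beneficial transfer between players at distance $d$.*

Hence there are no alliances for $\rho\le\rho_2$. For $\rho_d<\rho\le\rho_{d+2}$, the largest possible distance between allies is exactly $d$. For $\rho\ge3$ it is unbounded.

### A. A Bound for Donations of Any Size

The first part follows from a quantitative statement. Write

$$\kappa=\frac{\rho-1}2,\qquad q=\frac{1+\rho}{2\rho}.$$

**Proposition 1.** *Consider a $\rho$-balanced game with costs $\lambda$, where $\rho_2\le\rho\le3$. Every donation by $a$ changes its payoff by at most*

$$q\lambda_a\Big(\sum_{i\ne a}\Gamma_{m_i}(\rho)\,\tau_i-\tau\Big),\tag{5}$$

*where $m_i=2$. If $\rho\ge7/3$, the bound also holds with $m_i=2\lceil\operatorname{dist}(a,i)/2\rceil$.*

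**Remark 1.** The same proofs cover lossy transfers, another question raised in [1]. Let $d\ge2$ be even and $7/3\le\rho\le3$. Suppose that only a fixed fraction of a transfer arrives. Then a mutually beneficial transfer at distance $d$ exists in some $\rho$-balanced game if and only if that fraction exceeds $1/\Gamma_d(\rho)$.

### B. Overview of the Proof

A large donation can destroy balance, so we cannot integrate a derivative estimate for balanced games. Instead we compare equilibria directly, in two steps.

*1) Delivering the resources.* First the recipients obtain their shares while the donor's cost is held fixed. Call player $i$ *weakened* if $z_i=\lambda_i'/\lambda_i>1$, and set

$$\phi(z)=\begin{cases}1,&z\le1,\\-(3z-1)/2,&z>1.\end{cases}$$

**Lemma 2.** *Let $3/2\le\rho\le3$, let $\lambda$ be the costs of a $\rho$-balanced game, and let $\lambda'$ be admissible. Give the ends of an edge weights $\omega_i,\omega_j>0$. Suppose that $\omega_i/\omega_j\in[\kappa,1/\kappa]$ if exactly one end is weakened, and that $\omega_i/\omega_j\in[3/7,7/3]$ otherwise. Then*

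$$\omega_i\phi(z_i)\Delta x_{ij}+\omega_j\phi(z_j)\Delta x_{ji}\ge0.\tag{6}$$

Summing (6), with weights that decay with distance, controls what happens on the donor's edges.

*2) Charging the donor.* Next the donor's budget is lowered to its final value. The resulting loss is at least $q$ per unit, apart from a correction for contests that have become unbalanced.

**Lemma 3.** *Let $\rho_2\le\rho\le3$. In any game with $\lambda_a=1$, lower $B_a$ by $t\in[0,B_a)$ and keep the other budgets fixed. Then*

$$\Delta U_a\le-qt+(1+q)\sum_{j\in\mathcal N_a}v_{aj}\Big(p_{ja}-\frac{\rho}{1+\rho}\Big)_+,$$

*where $p_{ja}$ is evaluated before the change.*

The correction is offset by what the donor has already lost in those contests during the first step.

## IV. Complexity of Designing Transfers

In this section $\rho$ is fixed, and values and budgets are rationals encoded in binary.

**Theorem 2.** *For every $\rho>3$, it is NP-hard to decide whether a $\rho$-balanced game has a mutually beneficial transfer from a given player $a$ to a given player $b$.*

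For approximation, let $U_a(\tau)$ be the donor's payoff after transferring $\tau$ to $b$. An instance of $\mathrm{DONATION}(\rho)$ consists of a game, players $a,b$ and a cap $\bar\tau<B_a$. It is promised that the game is $\rho$-balanced after **every** transfer $\tau\in[0,\bar\tau]$. A fully polynomial approximation scheme (FPTAS) returns such a $\tau$ with $U_a(\tau)\ge(1-\varepsilon)\max_{[0,\bar\tau]}U_a$, in time polynomial in the input length and $1/\varepsilon$.

**Theorem 3.** *If $\rho\le3+2\sqrt2$, then $\mathrm{DONATION}(\rho)$ has an FPTAS. If $\rho>3+2\sqrt2$, it has none unless $\mathrm P=\mathrm{NP}$.*

The algorithm is a grid search, justified by the following estimate.

**Lemma 4.** *In an instance of $\mathrm{DONATION}(3+2\sqrt2)$, $\log U_a(\tau)$ is a $51n$-Lipschitz function of $\log\frac{B_b+\tau}{B_a-\tau}$.*

Both hardness results start from MAX-CUT, the NP-complete problem of deciding whether a graph has a cut with at least $k$ edges [17]. We build a network in which the size of a gift to $b$ selects a cut, and the cost of another player $o$ reports whether that cut is large.

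**Lemma 5.** *Fix a rational $r\in(3,4]$. From a MAX-CUT instance on $\nu$ vertices one can compute, in polynomial time, an $r$-balanced game $\mathcal C$ with its rational costs, players $b,o$, a positive integer $Q\le\operatorname{poly}(\nu)$, and positive rationals $\gamma\le2^{-\nu}$ and $\zeta<B_o$, as follows. Add $\tau\ge0$ to $B_b$ and $s\in[-\zeta,\zeta]$ to $B_o$, and let $e_o=\Delta\lambda_o/\lambda_o$.*

1. *Always $|e_o|\le Q\gamma$. If $\tau\le B_b$, the new game is $5$-balanced.*
2. *In a no-instance, always $e_o\le\gamma$, and $e_o\le0$ when $s\ge0$.*
3. *In a yes-instance, some $\tau^*\in(0,B_b]$ gives, for every such $s$, both $e_o\ge3\gamma$ and a strict gain for $b$.*

We then connect the donor to $o$ by a path. For odds above $3$, a path can amplify absolute changes in spending, which gives Theorem 2. For odds above $3+2\sqrt2$, it can amplify relative changes at the same time, which gives Theorem 3.

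## V. Numerical Values

Table I lists the first thresholds of Theorem 1.

**Table I.** Thresholds for an alliance at distance $d$.

| $d$ | 2 | 4 | 6 | 8 | $\infty$ |
|---|---|---|---|---|---|
| Odds $\rho_d$ | 1.869 | 2.377 | 2.570 | 2.672 | 3 |
| Winning probability | 0.651 | 0.704 | 0.720 | 0.728 | 0.750 |

For example, if no item is won with probability above $0.65$, no player gains from any donation. If no item is won with probability above $0.70$, every mutually beneficial transfer stays within distance two. As $\rho\uparrow3$, the range is asymptotic to $4\ln2/(3-\rho)$.

## VI. Conclusions

The largest equilibrium odds determine exactly how far a single donor's alliances can extend. They also mark where exact design is provably hard and, when bounded over all permitted transfers, where an FPTAS exists.

Some questions remain. We have not classified the decision problem for $\rho_2<\rho\le3$. Our reductions use values of exponentially different sizes, so they do not establish strong NP-hardness. Simultaneous donors and other contest success functions are also not covered.

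## Appendix

### A. Proof of Lemma 1

For clearing vectors,

$$(\lambda_i-\lambda_i')(B_i'-B_i-\Delta X_i)=\lambda_i(B_i'-X_i')+\lambda_i'(B_i-X_i)\ge0.$$

Summing over $\mathcal S$ gives (3).

If $B=B'$, then (3) with $\mathcal S=\mathcal P$ forces every $H_{ij}=0$. A player with $\lambda_i>0$ has $X_i=B_i>0$, so it has an edge with $0<p_{ij}<1$. On this edge (2) gives $p=p'$ and $\Sigma=\Sigma'$, so $\lambda_i'=\lambda_i$. Exchanging the two vectors proves uniqueness.

For existence, take $C>\max_iV_i/(4B_i)$. Apply Brouwer's theorem to the projection of $\lambda+X(\lambda)-B$ onto $[\varepsilon,C]^n$. Since $X_i\le V_i/(4\lambda_i)$, no coordinate of a fixed point equals $C$. Hence $X_i\le B_i$, with equality if $\lambda_i>\varepsilon$. Also

$$\frac{v_{ij}}{\lambda_i+\lambda_j}=x_{ij}+x_{ji}\le B_i+B_j.$$

So any limit point as $\varepsilon\to0$ is admissible and clears $B$. The argument also works with one coordinate fixed at a positive value. The last bound, (4) and uniqueness give continuity.

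At a Nash equilibrium no edge has two zero allocations, since either player would gain by moving a small amount there. The optimality conditions therefore give $\lambda_i\ge0$ with $v_{ij}x_{ji}/(x_{ij}+x_{ji})^2\le\lambda_i$, and equality if $x_{ij}>0$. If both allocations are positive, they satisfy (1). If $x_{ji}=0$, then $\lambda_i=0<\lambda_j$, $x_{ij}\ge x_{ij}(\lambda)$ and $p_{ij}=1$. Thus $\lambda$ clears $B$ and gives the winning probabilities.

Conversely, start from a clearing vector and let zero-cost players distribute their surplus arbitrarily. The optimality conditions hold, and they suffice by concavity. ∎

### B. Proof of Lemma 2

Suppose that only $\lambda_j$ changes, moving $\lambda_j/\lambda_i$ from $r$ to $s$. Then $x_{ji}$ moves in the direction opposite to $\lambda_j$, and (1) gives

$$\Delta x_{ij}=\chi(r,s)\Delta x_{ji},\qquad\chi(r,s)=\frac{rs-1}{2+r+s}.$$

The function $\chi$ is symmetric, and $\partial_s\chi=(1+r)^2/(2+r+s)^2$. So it is increasing and concave in each variable. Also $\chi(r,r)=(r-1)/2$. For $r\ge1/3$ we have $\chi(r,s)\ge\chi(1/3,0)=-3/7$.

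We change the costs in two moves, keeping the coefficients in (6) fixed, and show that each move contributes a nonnegative amount.

*Neither end is weakened.* Assume $z_j\le z_i\le1$, so $z_i>0$. Multiplying both costs by $z_i$ raises both allocations. Then lower $\lambda_j$ to its final value. This contributes $(\omega_j+\chi\omega_i)|\Delta x_{ji}|\ge0$.

*Both ends are weakened.* Assume $z_j\ge z_i>1$. Multiplying both costs by $z_i$ lowers both allocations, whose coefficients are negative. Then raising $\lambda_j$ contributes

$$\big(\omega_j|\phi(z_j)|+\chi\,\omega_i|\phi(z_i)|\big)|\Delta x_{ji}|\ge0,$$

because $|\phi(z_j)|\ge|\phi(z_i)|$.

*Only $j$ is weakened.* Put $z=z_j$, $\beta=(3z-1)/2$ and $r=\lambda_j/\lambda_i$. First raise $\lambda_j$. By concavity and $\rho\ge3/2$,

$$\chi(r,rz)\le\chi(\rho,\rho z)\le\kappa+\rho(z-1)/4\le\kappa\beta.$$

So this move contributes $(\omega_j\beta-\omega_i\chi)|\Delta x_{ji}|\ge0$.

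Next lower $\lambda_i$. During this move $\lambda_i/\lambda_j\le\rho/z$, so $\Delta x_{ij}\ge0$ and $\Delta x_{ji}\le\frac12(\rho/z-1)\Delta x_{ij}$. The inequality $\frac\beta2(\rho/z-1)\le\kappa$ is equivalent to $(z-1)(\rho-3z)\le0$, which holds. The move therefore contributes at least $(\omega_i-\kappa\omega_j)\Delta x_{ij}\ge0$. ∎

### C. Proof of Lemma 3

Let $t>0$. By (3), $\lambda_a'\ge1$. Equality would force every $H_{ij}=0$, and hence $\lambda'=\lambda$ as in Appendix A. This is impossible because $X_a(\lambda)=B_a$. So $\lambda_a'=1+\varepsilon$ with $\varepsilon>0$.

Set $S_*=\rho/(1+\rho)=1/(2q)$ and $\mu=q^2/(1-q)$. The range of $\rho$ gives $2/3\le q\le(1+\sqrt{13})/6$. Consequently

$$1\le\mu\le4,\qquad8q^2(1-q)\ge1,\qquad0\le\mu-q\le1+q.\tag{7}$$

For $j\in\mathcal N_a$ define

$$F_j=-v_{aj}\Delta p_{aj}+q\Delta x_{aj}+\frac\mu\varepsilon(\lambda_j-\lambda_j')\Delta x_{ja}.$$

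By (3) with $\mathcal S=\mathcal P\setminus\{a\}$, we have $\sum_jF_j\le-\Delta U_a-qt$. It suffices to prove

$$F_j\ge-(1+q)v_{aj}(S-S_*)_+,\qquad S=p_{ja}=\frac1{1+\lambda_j}.\tag{8}$$

By homogeneity take $v_{aj}=1$. Define $w,u,D,K$ by

$$w=\frac{1+\lambda_j}{\lambda_a'+\lambda_j'}=\frac1{1+\varepsilon u},\qquad D=w(1-u)-u,\qquad K=\mu u-(\mu-q)S.$$

Substitution in (1) gives

$$\begin{aligned}-\Delta p_{aj}&=S\varepsilon w(1-u),&\Delta x_{ja}&=S^2\varepsilon wD,\\-\Delta x_{aj}&=S\varepsilon w(u+SD),&\lambda_j-\lambda_j'&=\varepsilon(1-u/S).\end{aligned}$$

Hence $F_j=S\varepsilon wf$, where

$$f=1-(1+q)u-KD=f_0+\varepsilon wu(1-u)K,$$

$$f_0=1-(1+q)u-K(1-2u).$$

Fix $u$ and $\varepsilon$, and regard $f,f_0$ as affine functions of $S$. At $S=S_*$ we have $f_0=2\mu(u-S_*)^2$. At $S=0$ we have $f_0=1-u/(1-q)+2\mu u^2$, whose discriminant is nonpositive by (7). Thus $f_0\ge0$ on $[0,S_*]$.

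We claim that $f\ge0$ on the same interval. There are three cases.

- If $u\le0$, or if $0<u<1$ and $K\ge0$, then $u(1-u)K\ge0$. So $f\ge f_0$.
- If $u\ge1$, then $D\le-u$ and $K\ge q+\mu(u-1)$. So $f\ge(u-1)(\mu u-1)\ge0$.
- If $0<u<1$ and $K<0$, use $(\mu-q)S_*/\mu=(2q-1)/(2q^2)\le1/2$. It gives $0<-K\le\mu(1/2-u)$. Since $D\ge-u$, we obtain $f\ge(1-2u)(1-\mu u/2)\ge0$.

This proves (8) for $S\le S_*$. For $S>S_*$, the claim at $S_*$ gives $f\ge(\mu-q)(S-S_*)D$. Since $\varepsilon wD=(1+\varepsilon)w^2-1\ge-1$ and $S\le1$, inequality (8) follows from (7). ∎

### D. Proof of Proposition 1

Rescale the budgets so that $\lambda_a=1$. By Lemma 1, there is $\lambda'$ with $\lambda_a'=1$ that clears $B_i+\tau_i$ for all $i\ne a$. Put $B_a'=X_a(\lambda')$. In this proof $\Delta$ compares $\lambda$ with $\lambda'$.

For $i\ne a$, let $d_i=1$ for the first assertion and $d_i=\operatorname{dist}(a,i)$ for the second. Choose $h_i\in\{d_i,d_i+1\}$ to be odd if $i$ is weakened and even otherwise. Put $h_a=2$, $\omega_i=\Gamma_{h_i}$ and $c_i=\omega_i\phi(z_i)$.

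If exactly one end of an edge is weakened, then $|h_i-h_j|=1$. Otherwise $|h_i-h_j|\in\{0,2\}$. The value $2$ occurs only for the second assertion, where $\kappa^2\ge4/9>3/7$. So Lemma 2 applies to every edge.

A weakened player has $\Delta X_i=\tau_i$ and $c_i<0$. Any other $i\ne a$ has $\Delta X_i\le\tau_i$ and $c_i=\Gamma_{m_i}$. Summing (6) over the edges that avoid $a$ yields

$$\sum_{j\in\mathcal N_a}c_j\Delta x_{ja}\le\sum_{i\ne a}c_i\Delta X_i\le\sum_{i\ne a}\Gamma_{m_i}\tau_i.\tag{9}$$

Summing (6) over the edges at $a$ then gives $\Gamma_2(B_a-B_a')\le\sum_i\Gamma_{m_i}\tau_i\le\Gamma_2\tau$. Thus $B_a'\ge B_a-\tau>0$.

Next we show that, for each $j\in\mathcal N_a$,

$$v_{aj}\Delta p_{aj}-q\Delta x_{aj}+(1+q)v_{aj}(p'_{ja}-S_*)_+\le qc_j\Delta x_{ja}.\tag{10}$$

Take $v_{aj}=1$, and write $S_0=p_{ja}\le S_*$ and $S=p_{ja}'$. Then $\Delta x_{ja}=S^2-S_0^2$, and

$$\Delta p_{aj}-q\Delta x_{aj}=-(1+q)(S-S_0)+q(S^2-S_0^2).$$

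If $j$ is not weakened, then $S\ge S_0$. The left side of (10) is at most $q\Delta x_{ja}$, and $c_j=\Gamma_2\ge1$.

If $j$ is weakened, then $S<S_0$, and (10) is equivalent to

$$\frac{1+q}{S_0+S}-q\le q\Gamma_1\Big(1+\frac32(z_j-1)\Big).$$

We have $1/(S_0+S)\le(1/S_0+1/S)/4\le(2+\rho+\rho z_j)/4$. So the left side is at most $q\Gamma_1+\frac{3\rho+1}8(z_j-1)$. This suffices, since $\frac{3\rho+1}8\le2\le\frac32q\Gamma_1$.

Finally, apply Lemma 3 to the game cleared by $\lambda'$, with $t=B_a'-B_a+\tau$. The resulting budgets are those after the donation. Add its conclusion to the sum of (10) over $j$. The correction terms cancel, and (9) gives (5). ∎

### E. Proof of Theorem 1

For the first part, apply Proposition 1 with $\rho=\rho_d$. If $d\ge4$, its second assertion is available because $\Gamma_4(7/3)=8/9<1$. Every recipient has $m_i\ge d$, so (5) is nonpositive.

For the second part, take the line $-2,-1,\dots,d$ with $a=0$ and $b=d$. Set $\lambda_i=\rho^i$, $v_{i,i+1}=\varepsilon^i$ and $B=X(\lambda)$. This game is $\rho$-balanced.

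As observed in [1], the symmetric part of the Jacobian of $X$ is a negative diagonal matrix. Payoffs are therefore differentiable in $B$. The gradient $y=\nabla_BU_k$ solves

$$\sum_{j\in\mathcal N_i}w_{ij}\big(2\lambda_jy_i+(\lambda_i-\lambda_j)y_j\big)=-\frac{\partial U_k}{\partial\lambda_i},\qquad w_{ij}=\frac{v_{ij}}{(\lambda_i+\lambda_j)^3}.$$

Let $k\in\{0,d\}$. Divide row $-2$ by $w_{-2,-1}$ and each other row $i$ by $w_{i-1,i}\lambda_{i-1}$. As $\varepsilon\to0$, the first two rows become a nonsingular homogeneous system for $y_{-2},y_{-1}$. The others become

$$2y_i+(\rho-1)y_{i-1}=\begin{cases}\lambda_{k-1}+\lambda_k,&i=k,\\-(\lambda_k+\lambda_{k+1}),&i=k+1,\\0,&\text{otherwise.}\end{cases}$$

The limiting system is nonsingular, so the solutions converge. For $k=0$ the limits are $y_0=q$, $y_1=-q\Gamma_1$ and $y_d=q\Gamma_d>y_0$. For $k=d$ they are $y_0=0$ and $y_d>0$.

Thus, for small $\varepsilon$, both payoffs have positive derivative $y_d-y_0$ along the transfer. If only a fraction $\beta$ arrives, the derivative is $\beta y_d-y_0$. Together with (5), this also proves Remark 1. ∎

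### F. Proof of Lemma 4

Dots denote derivatives in $\tau$, and $B$ denotes the current budgets. Put

$$s_i=-\dot\lambda_i/\lambda_i,\qquad\omega_i=\big(\lambda_i/\min_k\lambda_k\big)^{1/n}\in[1,6],\qquad u_i=\sqrt{\omega_i}\,s_i.$$

On an edge, write $\lambda_j/\lambda_i=e^{2h}$, $t=\tanh h$ and $T_{ij}=x_{ij}+x_{ji}$. Then $x_{ij}=T_{ij}(1+t)/2$ and $\dot x_{ij}=x_{ij}((1-t)s_i+ts_j)$. Hence

$$\omega_is_i\dot x_{ij}+\omega_js_j\dot x_{ji}=\frac{T_{ij}}{2\cosh^2h}\Big[u_i^2+u_j^2+2\sinh h\,\sinh\!\big((1-\tfrac1n)h\big)u_iu_j\Big].$$

The promise says that $|\sinh h|\le1$. By convexity, $|\sinh((1-1/n)h)|\le1-1/n$. So the right side is at least $T_{ij}(s_i^2+s_j^2)/(4n)$.

Let $W^2=\sum_{ij\in\mathcal E}T_{ij}(s_i^2+s_j^2)$, so that $|s_i|\le W/\sqrt{B_i}$. Summing over edges gives

$$\frac{W^2}{4n}\le\omega_bs_b-\omega_as_a\le6W\big(B_a^{-1/2}+B_b^{-1/2}\big).$$

Also $\dot U_a=\lambda_a\sum_jx_{aj}(s_a-s_j)$, and $U_a\ge\lambda_aB_a$ by (4). Cauchy–Schwarz now yields

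$$\frac{|\dot U_a|}{U_a}\le\frac{\sqrt2\,W}{\sqrt{B_a}}\le51n\Big(\frac1{B_a}+\frac1{B_b}\Big)=51n\frac{d}{d\tau}\log\frac{B_b}{B_a}.\qquad∎$$

### G. Proof of Lemma 5

Constants may depend on $r$. We specify a game by positive costs and one allocation on each edge. These determine the values through (1), and we set $B=X(\lambda)$. New costs are written $(1+e_i)\lambda_i$.

On an edge with $\varrho=\lambda_j/\lambda_i$,

$$\begin{aligned}\frac{x'_{ij}}{x_{ij}}=\psi_\varrho(e_i,e_j)&:=(1+e_j)\Big(1+\frac{e_i+\varrho e_j}{1+\varrho}\Big)^{-2}\\&=1-\frac{2e_i+(\varrho-1)e_j}{1+\varrho}+O(e_i^2+e_j^2).\end{aligned}\tag{11}$$

The estimate is uniform for $\varrho\in[1/7,7]$, $|e_i|,|e_j|\le1$ and $\max(e_i,e_j)\ge-1/2$. If the original game is $4$-balanced and no budget falls, then (4) gives $-1\le e_i\le9/16$.

In any equilibrium, the neighbor $i$ of a leaf $l$ has positive cost, and

$$x_{il}=\Big(\sqrt{v_{il}B_l/\lambda_i}-B_l\Big)_+,\qquad p_{li}=\frac{B_l}{B_l+x_{il}}=\min\Big\{1,\sqrt{\lambda_iB_l/v_{il}}\Big\}.\tag{12}$$

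*Step 1: a polynomial.* Let $m$ be the least power of two with $m\ge64\nu$. For vertices $u=1,\dots,\nu$, let $Y_u(\xi)$ result from applying $y\mapsto4y-4y^2$ to $\xi\in[0,1]$ exactly $u\log_2m$ times. Put

$$P(\xi)=\xi\Big(\sum_{\text{edges }uu'}(Y_u-Y_{u'})^2-k+\tfrac12\Big).$$

The sum is convex in $Y\in[0,1]^\nu$, so it is at most the maximum cut. In a no-instance, therefore, $P(\xi)\le-\xi/2$.

In a yes-instance, let $(c_u)\in\{0,1\}^\nu$ describe a cut with at least $k$ edges. Take $\theta=1/8+\sum_uc_um^{-u}$ and $\xi^*=\sin^2(\pi\theta/2)\in[1/32,1/16]$. Then $Y_u(\xi^*)=\sin^2(\pi m^u\theta/2)$ is within $\pi^2/m^2$ of $c_u$. Hence $P(\xi^*)\ge\xi^*/4$.

Products can be computed from squares. So $P=y_J$ for a program with $y_1=\xi$ and instructions

$$y_l=\alpha y_i^{f}+\alpha'y_j^{f'},\qquad i,j<l,\quad f,f'\in\{1,2\}.$$

The coefficients are nonzero rationals. The length $J$ is polynomial in $\nu$. So is an integer $M$ bounding the moduli of all coefficients and of all $y_l$ on $[0,1]$.

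*Step 2: cells.* A *cell* is a player $i$ adjacent to a private leaf of equal cost and to one or two earlier cells, its *inputs*. Its *upstream spending* is what it spends on these edges. A fraction $w_0>0$ of it goes to the leaf, and a fraction $w_j$ to input $j$. If upstream spending stays constant, (11) and (12) give

$$\Psi_i:=w_0\big(2(1+e_i)^{-1/2}-1\big)+\sum_jw_j\psi_{\varrho_j}(e_i,e_j)=1.\tag{13}$$

The function $\Psi_i$ decreases in $e_i$. For $e_i\in[-1/2,1]$ and $|e_j|\le1/2$, it is smooth and $\partial\Psi_i/\partial e_i$ is bounded away from zero, uniformly in the weights. So for small inputs (13) has a unique solution. We use three types.

- A *linear cell* has one input of weight $w$, with $\varrho\in\{r,1/r\}$. It gives $e_i=ge_j(1+O(|e_j|))$, with gain $g=\frac{w(1-\varrho)}{(1-w)(1+\varrho)+2w}$. The error is uniform because $|g|$ is comparable to $w$.
- A *squarer* has one input, with $\varrho=1$ and $w=1/2$. Since $\psi_1(0,e)=1-e^2/4+O(|e|^3)$, it gives $e_i=-\frac18e_j^2(1+O(|e_j|))$.
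- An *adder* has two inputs with $\varrho=r$, which share equally the weight that gives gain $-1$. It gives $e_i=-(e_j+e_{j'})/2+O(e_j^2+e_{j'}^2)$.

Fix a rational $\kappa_0\in(1,(r-1)/2)$; this is where $r>3$ is used. Rational weights give every rational gain in $[-\kappa_0,0)$ when $\varrho=r$, and the gain $1/3$ when $\varrho=1/r$.

A *wire* is a path of linear cells. Given a rational $g\ne0$ and an integer $\ell\ge1$ with $\kappa_0^\ell\ge3|g|$, there is a wire of total gain $g$ along which the cost falls by the factor $r^\ell$. To build it, use $\ell$ cells with $\varrho=r$, giving the last $\ell-1$ gain $-\kappa_0$ and adjusting the first. If the sign is wrong, prepend two cells with ratios $r,1/r$ and gains $-1,1/3$, and triple the adjusted gain. All partial products of the gains have modulus at most $\max(1,|g|)$.

*Step 3: the ideal circuit.* Let $\sigma>0$ be small, and let $h$ be the least integer with $\kappa_0^{h-1}\ge48M/\sigma$. Variable $y_l$ is represented by a cell of cost $r^{-lh}$. For $l>1$ this cell is an adder fed by two wires, one for each term:

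- a term $\alpha y_i$ uses a wire of gain $-2\alpha$;
- a term $\alpha y_i^2$ uses a squarer followed by a wire of gain $16\alpha/\sigma$.

In both cases $\ell=(l-i)h-1$, so the costs match. Let $o$ be the cell of $y_J$.

Give the first cell the signal $\bar e_1=\sigma\xi$ with its sign reversed, that is, set $\bar e_1=-\sigma\xi$. To compensate, negate the gains of the wires for linear terms in $y_1$. Let $\bar e$ be obtained by solving (13) cell by cell. Put $\hat y_1=\xi$, and for $l>1$ let $\sigma\hat y_l$ be the signal at the cell of $y_l$.

If $|\hat y_i|,|\hat y_j|\le2M$, all signals within an instruction are $O(M^2\sigma(|\hat y_i|+|\hat y_j|))$. Multiplying the relative errors along its $O(Jh)$ cells gives

$$\hat y_l=\alpha\hat y_i^{f}+\alpha'\hat y_j^{f'}+O(JhM^5\sigma)\big(|\hat y_i|+|\hat y_j|\big).$$

Put $\Lambda=12M^2$. Since $h=O(\log(M/\sigma))$, we can choose $\sigma=2^{-\operatorname{poly}(\nu)}\le2^{-\nu}$ so that $JhM^5\sqrt\sigma$ is below any required constant and $\sqrt\sigma\Lambda^J\le1/16$. The error coefficient above is then at most $\sqrt\sigma$.

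Each instruction vanishes at the origin and is $8M^2$-Lipschitz on $[-2M,2M]^2$ in the maximum norm. Induction gives $|y_l|\le\Lambda^l\xi$ and $|\hat y_l-y_l|\le\sqrt\sigma\Lambda^l\xi$, which also maintains $|\hat y_l|\le2M$. Thus, for a constant $c>0$ as small as we wish,

$$|\bar e_o/\sigma-P(\xi)|\le\xi/16,\qquad\max_i|\bar e_i|\le c\xi.\tag{14}$$

*Step 4: the actual equilibrium, for $s=0$.* Number the cells $1,\dots,N$ so that inputs come first. Give cell $i$ upstream spending $\delta^i$, where $\delta\le\sigma^2$ is chosen below. Cell $1$ has no inputs. Instead it has a second leaf $b$ of equal cost, with weight $\sigma/2$.

Cell $i$ originally spends at most $4\sum_{j>i}\delta^j\le8\delta^{i+1}$ against later cells. Its actual budget equation is therefore $\Psi_i=1+\eta_i$ with $\eta_i\le8\delta$. If $e_i\ge-1/2$, then (11) also gives $|\eta_i|=O(\delta E)$, where $E\le1$ is the largest $|e_j|$ over cells.

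With $t=1+\tau/B_b$, the equation of cell $1$ is

$$(1-\tfrac\sigma2)\big(2(1+e_1)^{-1/2}-1\big)+\tfrac\sigma2\Big(2\sqrt{t/(1+e_1)}-t\Big)_+=1+\eta_1.\tag{15}$$

Since $2(1+e)^{-1/2}-1\ge1-e$, this gives $e_1\ge-\sigma$. If $e_1>0$, then $x'_{1b}\le v_{1b}/(4\lambda_1')<x_{1b}$, which contradicts (3) for $\mathcal S=\mathcal P\setminus\{b\}$. Hence $\xi:=-e_1/\sigma\in[0,1]$ for every $\tau\ge0$.

Compare $e$ with the ideal signals for this $\xi$, by induction on $i$. When the inputs are small, $\Psi_i\le1+8\delta$ forces $e_i\ge-1/2$. The derivative bounds for $\Psi_i$ then give

$$|e_i-\bar e_i|=O\Big(\max_{j<i}|e_j-\bar e_j|+\delta E\Big).$$

So $|e_i-\bar e_i|\le C^i\delta E$ for an integer constant $C$. Take $\delta=\sigma^2C^{-N}$, which keeps all inputs small during the induction. By (14), $E\le2c\xi$, and

$$|e_o/\sigma-P(\xi)|\le\xi/8.\tag{16}$$

Set $\gamma=\sigma/1024$ and $Q=3072M$. By (16), $|e_o|\le2M\sigma$, and $e_o\le0$ in a no-instance.

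For $1\le t\le2$, equation (15) gives $\xi=\frac12(\sqrt t-1)^2+O(\sigma)$. By continuity, $\xi$ takes every value in $[0,1/16]$. In a yes-instance choose $\tau^*$ with $\xi=\xi^*$. Then $e_o\ge4\gamma$, and $b$ wins with probability $\frac12\sqrt{t(1+e_1)}\ge0.6$, compared with $1/2$ originally. For all $t\le2$, the bound on $E$ and (12) show that the game is $4.5$-balanced.

*Step 5: nonzero $s$.* Take $\zeta\le B_o/2$, and compare with $s=0$ at the same $\tau$. By (3), increasing $B_o$ cannot increase $\lambda_o$. By (2)–(4), every edge satisfies

$$2v_{ij}(\Delta p_{ij})^2\le\zeta V_o/(2B_o).$$

Choose $\zeta$ so that this forces $|\Delta p_{ij}|\le\gamma/8$. If the private leaf of $o$ wins with probability $p<1$, then $1+e_o=4p^2$. So $e_o$ moves by at most $\gamma$, and all three assertions follow.

There are polynomially many cells, and every number chosen is a rational of polynomial length. ∎

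### H. Proof of Theorem 2

Apply Lemma 5 with a rational $r\in(3,\min(\rho,4)]$. By adding isolated vertices we may assume that $\nu$ is large, so $Q\gamma$ is as small as needed.

*Attaching a path.* Attach any path to $o$ through an edge of value $\lambda_o\zeta$, assign positive costs to its players, and again set $B=X(\lambda)$. Suppose that $b$ receives $\tau$ and no other budget in $\mathcal C$ changes. The new costs, restricted to $\mathcal C$, clear the budgets in Lemma 5, where $-s$ is the change in what $o$ spends on the new edge.

That spending is originally at most $\zeta/4$, so $s\le\zeta/4$. Comparing with $s=\zeta$ through (3) gives $e_o\ge-Q\gamma\ge-1/2$. The new spending is then at most $\zeta/2$. Hence $|s|\le\zeta$, and Lemma 5 applies.

Here we use a path labeled $a=0,1,\dots,L=o$, with $L\ge3$ odd. Set

$$\lambda_i=r^{i-L}\lambda_o,\qquad v_{i,i+1}=A^{L-1-i}\lambda_o\zeta,$$

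where $A$ is a large integer constant. The whole game is $r$-balanced.

*Delivering $\tau$ without charging $a$.* No budget falls, so all $|e_i|\le1$. Since $\lambda_i=p_{i-1,i}(\lambda_{i-1}+\lambda_i)$ and $p_{i-1,i}\in[1/5,4/5]$, formula (2) gives $H_{i-1,i}\ge c\,v_{i-1,i}e_i^2$ for a constant $c>0$.

For $1\le i<L$ and $|e_{i+1}|\le1/2$, apply (3) to $\{0,\dots,i\}$ and use (11):

$$H_{i-1,i}\le\lambda_i|e_i||\Delta x_{i,i+1}|=O\big(v_{i,i+1}|e_i|(|e_i|+|e_{i+1}|)\big).$$

Downward induction gives $|e_i|=O(|e_{i+1}|/A)$. Therefore, for $1\le i<L$,

$$\begin{aligned}\Delta x_{i+1,i}&=-\tfrac{2r}{1+r}\,x_{i+1,i}\,e_{i+1}\big(1+O(1/A+Q\gamma)\big),\\\Delta x_{i,i+1}&=\tfrac{r-1}2\,\Delta x_{i+1,i}\big(1+O(1/A+Q\gamma)\big).\end{aligned}$$

The multiplier in the second line is at least $\kappa_0>1$. The budget of player $i$ gives $\Delta x_{i,i-1}=-\Delta x_{i,i+1}$. Since $L$ is odd, $G:=-\Delta x_{1a}$ has the sign of $e_o$, and

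$$|G|\ge c'\kappa_0^{L-1}\zeta|e_o|$$

for a constant $c'>0$. Choose $L$ of polynomial size with $c'\kappa_0^{L-1}\zeta\gamma\ge B_b$.

*Charging $a$.* Now lower $B_a$ by $\tau$. By (3) for $\mathcal P\setminus\{a\}$, the quantities $x_{1a}$ and $\lambda_1$ cannot move in opposite directions in this step. We claim that neither $p_{a1}$ nor $T=B_a+x_{1a}$ increases.

If $x_{1a}$ does not fall, then $p_{a1}$ does not increase. If it falls, then $\lambda_1$ does not rise, and (12) gives the same conclusion. Likewise, $T$ can increase only if $x_{1a}$ rises. In that case $\lambda_1$ does not fall, so $T=\max\{B_a,\sqrt{v_{a1}B_a/\lambda_1}\}$ does not increase.

*No-instances.* After delivery, $e_o>0$ would imply $s=-\Delta x_{L,L-1}>0$, contradicting Lemma 5. So $G\le0$, and delivery does not help $a$. Charging does not help either. Hence no transfer benefits $a$.

*Yes-instances.* Delivering $\tau^*$ gives $G\ge3B_b\ge3\tau^*$. In terms of the original quantities, $G\le x_{1a}<B_a$, so this transfer is feasible and $T<2B_a$. After the transfer, $a$ wins with probability at least

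$$\frac{B_a-\tau^*}{T-G}>\frac{B_a}{T}.$$

Player $b$ also gains, by Lemma 5. ∎

### I. Proof of Theorem 3

*Evaluating payoffs.* In a $\rho$-balanced game, (4) places the equilibrium cost $\lambda_i^*$ between $V_i/(4\rho B_i)$ and $V_i/(4B_i)$. Take a rational box that extends these bounds by a constant factor on each side. The symmetric part of the Jacobian of $-X$ is diagonal, with entries $2\sum_jv_{ij}\lambda_j/(\lambda_i+\lambda_j)^3$. So on the box, $X$ is Lipschitz and

$$\langle X(\lambda)-B,\lambda^*-\lambda\rangle\ge m\|\lambda-\lambda^*\|^2,$$

where $1/m$ and the Lipschitz constant are at most $2^{\mathrm{poly}}$ in the input length.

Run the ellipsoid method [18], cutting at a point $\lambda$ of the box with $\langle X(\lambda)-B,\,\cdot-\lambda\rangle\ge0$. While the residual $\|X(\lambda)-B\|$ exceeds $\eta$, each cut retains a ball of radius $\eta2^{-\mathrm{poly}}$ about $\lambda^*$. So polynomially many steps produce a residual of at most $\eta$, and then $\|\lambda-\lambda^*\|\le\eta/m$. Payoffs can thus be evaluated in time polynomial in the input length and the number of accurate bits.

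*The case $\rho\le3+2\sqrt2$.* Choose a rational grid in $[0,\bar\tau]$ on which consecutive values of $\log\frac{B_b+\tau}{B_a-\tau}$ differ by at most $\varepsilon/(200n)$. Polynomially many points suffice. Evaluate $U_a$ at each to relative accuracy $\varepsilon/4$, and return the best. By Lemma 4 this is an FPTAS.

*The case $\rho>3+2\sqrt2$.* Fix a rational $R$ with $3+2\sqrt2<R<\min(\rho,7)$. For $g\ge1$ define

$$\theta=\frac{(R-1)/g-2}{2R+(R-1)g},\qquad\theta'=\frac{(R-1)/g-2}{1+R}.$$

At $g=1$ we have $\theta<1/3$. We also have $R\theta>1$, because $R^2-6R+1>0$. So there are rational constants $g_0,\theta_0>1$ such that, on $[1,g_0]$, we have $R\theta\ge\theta_0$, $\theta g^2\le1/2$, and $\theta'$ bounded below by a positive constant.

Take the game of Lemma 5 with $r=4$ and $\nu$ large. Attach, as in Appendix H, a path $o=0,1,\dots,L$ with $\lambda_i=R^{-i}\lambda_o$. Add a leaf $a$ adjacent to $L$, with $\lambda_a=\lambda_L$. Prescribe

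$$x_{i,i+1}=\theta x_{i,i-1}\quad(1\le i<L),\qquad x_{La}=\theta'x_{L,L-1}.$$

Then $B_a=\theta'(R\theta)^{L-1}x_{1,0}$ and $x_{1,0}\ge\zeta/2$.

Let $c_1>0$ be a small rational constant. Choose an even $L$ of polynomial size such that $g_0^L\gamma\ge1$, and $LB_b/B_a\le c_1\gamma$ for all $g\in[1,g_0]$. Put $\eta=c_1/(LQ^2)$. For large $\nu$ we have $\gamma\le\eta/2$. So bisection finds a rational $g\in[1,g_0]$ with

$$\varepsilon_0:=g^L\gamma\in[\eta/2,\eta].$$

Set $\bar\tau=B_b$.

After a transfer $\tau\le\bar\tau$, write $e_i=(-g)^iy_i$ and $D_i=y_i-y_{i-1}$ along the path. Suppose that $\max_i|y_i|\le2Q\gamma$, so that all these $e_i$ are $O(c_1)$. By (11) and (12), the budget equations are

$$2e_i+(R-1)e_{i-1}+\theta\big(2Re_i-(R-1)e_{i+1}\big)=O(g^{2i}Q^2\gamma^2)\quad(1\le i<L),$$

$$2e_L+(R-1)e_{L-1}+\theta'(1+R)e_L=O(g^{2L}Q^2\gamma^2+\tau/B_a).$$

Divide equation $i$ by $(-g)^i(R-1)/g$. The choices of $\theta,\theta'$ and $\eta$ give

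$$D_i+\theta g^2D_{i+1}=O(c_1\gamma/L),\qquad D_L=O(c_1\gamma/L).$$

Since $\theta g^2\le1/2$, every $D_i$ is $O(c_1\gamma/L)$. For small $c_1$, therefore,

$$|y_i-e_o|\le\gamma/4\qquad(0\le i\le L).\tag{17}$$

By Lemma 5 this implies the strict inequality $\max_i|y_i|<2Q\gamma$. The $y_i$ are continuous in $\tau$ and vanish at $\tau=0$. Hence (17) holds on all of $[0,\bar\tau]$.

The promise is satisfied. The odds are at most $5$ in $\mathcal C$, at most $R(1+O(c_1))\le\rho$ on the path, and close to $1$ at $a$.

Finally, (12) gives

$$\Big(\frac{U_a(\tau)}{U_a(0)}\Big)^2=\Big(1-\frac\tau{B_a}\Big)\big(1+g^Ly_L\big).$$

By (17) and Lemma 5, this is always at most $1+\frac54\varepsilon_0$ in a no-instance. In a yes-instance, at $\tau^*$, it is at least $(1-c_1\varepsilon_0)(1+\frac{11}4\varepsilon_0)\ge1+2\varepsilon_0$. Since $1/\varepsilon_0$ is polynomial in $\nu$, an FPTAS followed by one payoff evaluation would decide MAX-CUT in polynomial time. ∎
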